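# How Many Examples Does a Training-Free PAC-Bayes Proxy Need? An n/log n Law for Bounded Kernels under a Fourth-Moment Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperparameters of deep PAC-Bayesian learning can be chosen with a training-free proxy, a formula in the tangent kernel and the labels. In practice the formula is evaluated on a small subset of the data. We ask how large a random subset must be for any method to predict the value on all $n$ examples. For fixed ridge and fixed accuracy, the answer is $\Theta(n/\log n)$. The upper bound holds for bounded kernels and labels, provided that the fourth moment of held-out ridge residuals beats its trivial bound by some power of the subset size. Without this condition, $\Omega(n)$ examples can be necessary. The same method recovers the distribution of the square roots of the eigenvalues of any $n\times n$ kernel matrix with bounded diagonal from a random principal submatrix of size $O(n/\log n)$. This needs no further assumption. Under a similar fourth-moment condition, the method also predicts the test error of kernel ridge regression at sample size $n$ from $O(n/\log n)$ examples. All three sample sizes are optimal in $n$ in the worst case. The results are asymptotic, and the constants in the upper bounds are too large for practical use.

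## 1 Introduction

A probabilistic neural network trained on a PAC-Bayes objective comes with a certificate for its risk (Dziugaite & Roy, 2017; Pérez-Ortiz et al., 2021). The certificate depends on the prior variance and the KL weight, and a search over these is expensive. Anonymous (2023) relate the training of wide probabilistic networks to kernel ridge regression with the probabilistic neural tangent kernel (PNTK). From this they derive a proxy, $\mathcal{PA}$, that scores hyperparameters without training.

Their derivation concerns all $n$ training examples, whereas their experiments evaluate $\mathcal{PA}$ on 325 or 75 examples per class. The difference matters. At a fixed ridge, the proxy depends on eigenvalues of constant size in the $n\times n$ kernel matrix, and a subset of $o(n)$ examples does not resolve these individually. This leads to two questions:

**Q1:** Can the full-data proxy be predicted from $o(n)$ examples, without a parametric model of the data?

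**Q2:** What is the smallest subset from which any method can predict it?

Simply evaluating the formula on the subset fails. Take the kernel $\mathbf 1\{x=x'\}$ with all labels equal to one. Compare a dataset of distinct inputs with one in which every input occurs twice. Their proxies differ by a constant. A random subset of $k=o(n)$ examples contains only $o(k)$ repeated pairs, so the two subset values agree in the limit.

For this particular kernel, the task is an unseen-species problem. Such problems can be solved with $n/\log n$ observations by counting repetitions. A general kernel has no repetitions to count, and its examples interact through matrices that do not commute. We show that the logarithmic saving survives.

Our contributions, for bounded kernels and labels and at fixed ridge and accuracy, are as follows.

- Under a fourth-moment condition, $O(n/\log n)$ random examples predict both terms of $\mathcal{PA}$, the optimal PAC-Bayesian objective of the linearized model, and its KL divergence per example (Theorem 4.2).
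- With no moment condition, $O(n/\log n)$ random examples determine the spectrum of the kernel matrix in a Wasserstein metric, and hence its normalized regularized log-determinant (Theorem 4.3).
- Under a weighted fourth-moment condition, the learning curve of kernel ridge regression can be extrapolated from $k$ examples to sample size of order $k\log k$ (Theorem 4.4).
- No estimator achieves any of these goals with $n/(400\log n)$ random examples, even when all ridge predictions are bounded (Theorem 4.5). The moment condition in the first result cannot be dropped (Proposition 4.6).

## 2 Related Work

**PAC-Bayesian learning and kernels.** Clerico & Guedj (2023) derive regularized tangent-kernel dynamics for PAC-Bayesian training. Germain et al. (2016) identify the optimal PAC-Bayes objective with the Bayesian evidence. Kernel learning curves are commonly predicted through replica or Gaussian-universality approximations (Bordelon et al., 2020; Jacot et al., 2020). We use no such approximation.

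**Estimating the unseen.** Extrapolation from a sample to a larger one goes back to Good & Toulmin (1956). The logarithmic gain, and its optimality for discrete distributions, are due to Valiant & Valiant (2011), Orlitsky et al. (2016) and Wu & Yang (2019). In our terms, these works concern the kernel $\mathbf 1\{x=x'\}$. We borrow Chebyshev approximation from Wu & Yang. Our lower bound adapts the integer moment matching of Raskhodnikova et al. (2009), with nodes modeled on the dual polynomial of Špalek (2008).

**Spectra from few samples.** The closest results are those of Kong & Valiant (2017; 2018). They estimate covariance spectra and the best linear risk from a sublinear number of samples, under moment and independence assumptions on the coordinates. Within their model they need fewer samples than we do. Theorem 4.5 shows that those rates cannot extend to general kernels. Ameli et al. (2025) extrapolate spectra from submatrices using free probability. Distribution-free sampling bounds (Bhattacharjee et al., 2024) locate eigenvalues to within $\varepsilon n$, which does not resolve eigenvalues of constant size.

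**Bias reduction.** Combining plug-in estimates at several sample sizes is the generalized jackknife (see Jiao & Han, 2020). Koltchinskii (2024) applies it to spectral measures of Gaussian covariance operators. We use it at order proportional to $\log n$, for arbitrary bounded features, and combine it with analytic continuation in the ridge. To our knowledge, no $o(n)$ guarantee for the quantities below was previously known for general bounded kernels.

## 3 Preliminary

**Notation.** Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between lines, and subscripts show any dependence on parameters. For a matrix, $\|\cdot\|$ is the spectral norm. For a polynomial, $\|p\|_\infty$ is the maximum of $|p|$ on $[0,1]$. The Chebyshev polynomial of degree $j$ is $T_j$.

### 3.1 The PAC-Bayesian objective and its proxy

A dataset is a list $S=((\phi_i,y_i))_{i\le n}$, with $n\ge3$, of feature vectors in a Hilbert space and real labels. **Throughout, $\|\phi_i\|\le1$ and $|y_i|\le1$.** The kernel matrix is $\Theta_{ij}=\langle\phi_i,\phi_j\rangle$. For the PNTK, $\phi_i$ is the rescaled gradient of the expected network output with respect to the mean weights. Our upper bounds do not depend on how the features arise.

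For the linearized model with prior variance $c_\sigma^2$ and KL weight $\lambda$, the objective of Anonymous (2023) is

$$L(w)=\frac1{2n}\sum_{i=1}^n(y_i-\langle w,\phi_i\rangle)^2+\frac\lambda n\cdot\frac{\|w\|^2}{2c_\sigma^2}.$$

A *fit with ridge $\beta$* minimizes $\sum_i(y_i-\langle w,\phi_i\rangle)^2+\beta\|w\|^2$. Thus $L$ is minimized by the fit with ridge $\beta=\lambda/c_\sigma^2$. Define

$$A_j(\beta)=\frac{\beta^j}{n}\,y^\top(\Theta+\beta I)^{-j}y\in[0,1],\qquad j=1,2.$$

At the minimizer, $L$ equals $A_1/2$, the mean squared training error is $A_2$, and the KL divergence per example is $(A_1-A_2)/(2\lambda)$. The proxy, in the form derived in Appendix C.1 of that paper, is

$$\mathcal{PA}=A_1(\beta)/\lambda+\sqrt{A_2(\beta)}. \tag{1}$$

### 3.2 Subsamples and spectral measures

An estimator knows $n$ and draws $k$ indices uniformly with replacement. It sees the corresponding labels and kernel submatrix. The dataset may be fixed or random, and expectations cover both the dataset and the draws.

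Let $(s_j,e_j)$ be orthonormal eigenpairs of the kernel matrix of the first $m$ draws, and let $y^{(m)}$ be their label vector. Define

$$\mu_m^{\rm lab}=\frac1m\sum_j\langle y^{(m)},e_j\rangle^2\,\delta_{s_j/m},\qquad \mu_m^{\rm tr}=\frac1m\sum_js_j\,\delta_{s_j/m}.$$

Both measures have mass at most one. Write $\mu^{\rm lab}$ and $\mu^{\rm tr}$ for the corresponding measures of the whole dataset. Then

$$A_j(\beta)=\int\Big(\frac{\beta/n}{t+\beta/n}\Big)^j\,d\mu^{\rm lab}(t). \tag{2}$$

## 4 Main Theoretical Results

Theorem 4.2 answers Q1. Theorems 4.3 and 4.4 extend the answer to spectra and test errors, and Theorem 4.5 answers Q2.

### 4.1 Predicting the proxy

**Definition 4.1 (Tail condition).** Let $0<\alpha\le1$. A dataset satisfies $\mathsf T(\alpha)$ at size $k$ if the following holds for all $m<k$ and all $\beta'\ge\log n$. The fit with ridge $\beta'$ to the first $m$ draws has a residual $r$ on draw $m+1$ that satisfies $\mathbb Er^4\le k^{1-\alpha}$.

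Every dataset satisfies $\mathbb Er^4\le16k$. Indeed, $\|w\|^2\le k$ gives $r^2\le4k$. Adding the held-out example to the fit divides its residual by at most $1+1/\beta'\le2$, so exchangeability gives $\mathbb Er^2\le4$. The condition therefore asks only for a polynomial improvement on a bound that always holds. For large $k$ it holds with some $\alpha>0$ if, for example, the predictions are at most $k^{0.49}$ in absolute value.

**Theorem 4.2 (Proxy from a subsample).** *Let $\sqrt n\le k\le n$, $0<\alpha\le1$ and $\beta_1=n\log n/k$. There are estimators $\hat A_1,\hat A_2$, given $\alpha$ and based on $k$ draws, such that for every dataset satisfying $\mathsf T(\alpha)$ at size $k$ and every $\beta_0\in(0,\beta_1]$,*

$$\mathbb E\sup_{\beta_0\le\beta\le\beta_1}\ \max_{j=1,2}|\hat A_j(\beta)-A_j(\beta)|\le C\exp\Big(-c\,\alpha\sqrt{\frac{\beta_0k\log n}{n}}\Big).$$

For fixed $\alpha$, $\beta_0$ and $\varepsilon\le1/2$, and for large $n$, accuracy $\varepsilon$ is thus reached with

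$$k=O\Big(\frac{\log^2(1/\varepsilon)}{\alpha^2\beta_0}\cdot\frac n{\log n}\Big).$$

Substituting into (1) predicts $\mathcal{PA}$. For a given kernel, one subsample serves the whole range of ridges.

### 4.2 Predicting the spectrum

**Theorem 4.3 (Spectrum from a submatrix).** *Let $\Theta$ be any $n\times n$ positive semidefinite matrix with diagonal entries at most one and eigenvalues $s_1\ge\dots\ge s_n$. Let $\sqrt n\le k\le n$. There is an estimator $\hat s_1\ge\dots\ge\hat s_n\ge0$, based on the submatrix of $k$ draws, such that*

$$\mathbb E\,\frac1n\sum_{i=1}^n\big|\sqrt{\hat s_i}-\sqrt{s_i}\big|\le C\sqrt{\frac n{k\log n}}.$$

The map $\sigma\mapsto\log(1+\sigma^2/\beta)$ is $\beta^{-1/2}$-Lipschitz, so this also estimates $n^{-1}\log\det(I+\Theta/\beta)$. That term arises when the squared loss is averaged over the posterior and the covariance is trained as well. The optimal objective of the linearized model is then the Gaussian evidence,

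$$\tfrac12A_1(\beta)+\tfrac\lambda{2n}\log\det(I+\Theta/\beta).$$

Under $\mathsf T(\alpha)$, Theorems 4.2 and 4.3 together predict it.

### 4.3 Generalization analysis

Let $\mathcal D$ be a distribution of pairs with $\|\phi\|\le1$ and $|y|\le1$. Let $\mathcal R_n$ be the expected squared test error of the fit with ridge $\beta$ to $n$ independent examples.

**Theorem 4.4 (Learning-curve extrapolation).** *Fix $\alpha\in(0,1]$ and $\beta,\varepsilon>0$. There is $C_*=C_*(\alpha,\beta,\varepsilon)$ such that the following holds for all large $n$, with $k=\lceil C_*n/\log n\rceil$. Some randomized estimator $\hat{\mathcal R}$, based on $k$ independent examples, satisfies*

$$\mathbb E|\hat{\mathcal R}-\mathcal R_n|\le\varepsilon$$

*for every $\mathcal D$ with this property: for all fixed weights $\omega\in[0,1]^k$, the minimizer of*

$$\sum_{i\le k}\omega_i(y_i-\langle w,\phi_i\rangle)^2+\|w\|^2$$

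*on $k$ independent examples has $\mathbb Er^4\le k^{1-\alpha}$ on a fresh example.*

### 4.4 Lower bounds

For fixed datasets, the lower bounds allow sampling with or without replacement. The estimator may know the kernel and see the sampled inputs.

**Theorem 4.5 (Optimality).** *Fix $a,\beta,\lambda>0$ and $b\ge0$ with $a+b\le1$. Suppose that some $2n$ inputs have kernel matrix $aI+b\mathbf 1\mathbf 1^\top$. There is $\varepsilon_0=\varepsilon_0(a,\beta,\lambda)>0$ such that, for large $n$ and $k\le n/(400\log n)$:*

1. *Every estimator of $A_1(\beta)$, $A_2(\beta)$, $\mathcal{PA}$, or the spectrum in the metric of Theorem 4.3 errs by at least $\varepsilon_0$ with probability at least $1/3$ on some dataset.*
2. *If $b=0$, the same holds for estimators of $\mathcal R_n$ on some distribution.*

*In these instances the labels are $\pm1$, and every weighted ridge fit takes values in $[-1,1]$ on the $2n$ inputs.*

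Orthonormal inputs have a kernel matrix of this form under any rotation-invariant kernel. Part 1 therefore covers infinite-width tangent kernels of fully connected Gaussian networks in input dimension at least $2n$, whenever $a>0$.

**Proposition 4.6 (A tail condition is needed).** *Take the linear kernel on unit vectors in $\mathbb R^{n+1}$. For large $n$, every estimator of $A_1(1)$ based on $k\le n/4$ random examples errs by at least $1/40$ with probability at least $1/3$ on some dataset.*

## 5 Proof Sketch

### 5.1 Proof of Theorems 4.2–4.4

Take $C_0=10^{30}$ and $c_0=1/65$. These values are not optimized. Set

$$\tau=\frac{C_0\log n}k,\qquad J=\lfloor c_0\alpha\log k\rfloor,\qquad v(t)=\frac t{t+\tau},$$

with $\alpha=1$ for the trace measure. If $J=0$, Theorems 4.2 and 4.3 hold trivially once $C$ is large enough, so we assume $J\ge1$. For $i=0,\dots,J$, put

$$m_i=k-i\Big\lfloor\frac k{2J}\Big\rfloor,\qquad \gamma_i=\prod_{l\ne i}\frac{m_i}{m_i-m_l},\qquad \tilde\mu=\sum_{i=0}^J\gamma_i\,\mu_{m_i}. \tag{3}$$

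All three upper bounds follow from one estimate for this signed measure.

**Proposition 5.1.** *Let $\sqrt n\le k\le n$ and*

$$\Delta=\sup\Big\{\Big|\int p(v)\,d(\tilde\mu-\mu)\Big|:\ \deg p\le J,\ \|p\|_\infty\le1\Big\}.$$

*Then $\mathbb E\Delta\le18e^{-J}$. For $\mu^{\rm tr}$ this holds for every dataset. For $\mu^{\rm lab}$ it holds under $\mathsf T(\alpha)$.*

The proof has three steps.

**Step 1.** For normalized ridges $\rho\ge\tau$, show that the bias of the subset value is a polynomial in $1/m$ plus an exponentially small remainder. The weights in (3) cancel the polynomial.

**Step 2.** Show that the fluctuations are polynomially small in $k$, so that they remain small after weighting.

**Step 3.** Continue analytically in $\rho$ to control the first $J$ moments of $v$.

Polynomials of degree $J$ resolve the scale $J^{-2}$ near an endpoint of an interval. We therefore resolve the spectral variable down to $\tau/J^2\asymp1/(k\log n)$. By (2), the scale we need is $1/n$, which gives $k\asymp n/\log n$. For Theorem 4.4, we write the test error as the derivative of $A_1$ with respect to the weight of a test set. The details are in Appendices A–C.

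### 5.2 Proof of Theorem 4.5

We build datasets from clusters of repeated examples. Two laws for the cluster size share their first $\lceil\log n\rceil$ moments but give different proxies. A subsample of size $n/(400\log n)$ cannot tell them apart. The details are in Appendix D.

## 6 Conclusion and Discussion

For bounded kernels and labels, and under the tail condition, a random subset of size $k$ predicts the training-free proxy to fixed accuracy up to sample size of order $k\log k$. In the worst case it can predict no further. The same horizon holds for kernel spectra without the tail condition, and for learning curves under its weighted version. Reliable extrapolation beyond this horizon must use additional structure in the data.

The results have three limits. They concern the kernel quantities, so their relevance to a trained finite network depends on the accuracy of the linearization. They are optimal in $n$, but we do not claim optimal dependence on $\varepsilon$, $\alpha$ or $\beta$. Finally, we report no experiments, and an estimator with practical constants remains to be found.

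## A Proof of Proposition 5.1

We use three published results.

- **Matrix Bernstein inequality** (Tropp, 2012). If $X_i$ are independent centered symmetric $n\times n$ matrices with $\|X_i\|\le B$ and $\|\sum_i\mathbb EX_i^2\|\le V$, then
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{V+Bx/3}\Big).$$
- **Efron–Stein inequality** (Boucheron et al., 2013). If $F$ is a function of independent variables and $F^{(i)}$ does not depend on the $i$-th one, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})^2$.
- **Beurling–Nevanlinna theorem** (Ransford, 1995, §4.5). If $u\le0$ is subharmonic on the unit disc and $u\le-1$ on $[0,1)$, then
$$u(z)\le-\frac2\pi\arcsin\frac{1-|z|}{1+|z|}.$$

For either type of measure, put

$$F_m(\rho)=\int\frac\rho{t+\rho}\,d\mu_m(t)\in[0,1],$$

and define $F(\rho)$ in the same way from $\mu$.

Given the dataset, we may regard the features as vectors in $\mathbb R^n$. Let $\Sigma_m$, $b_m$ and $q_m$ be the averages of $\phi\phi^\top$, $y\phi$ and $y^2$ over the first $m$ draws. Let $\Sigma$ be the average of $\phi\phi^\top$ over the dataset. Then

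$$F_m^{\rm lab}(\rho)=q_m-b_m^\top(\Sigma_m+\rho I)^{-1}b_m,\qquad F_m^{\rm tr}(\rho)=\rho\operatorname{tr}\big[\Sigma_m(\Sigma_m+\rho I)^{-1}\big]. \tag{4}$$

Moreover, $mF_m^{\rm lab}(\rho)$ is the minimum of the ridge objective on the $m$ draws, with ridge $m\rho$.

Below, $k/2\le m\le k$, $\rho\ge\tau$ and $\eta=10^{-14}$. Note that $m\rho\ge\frac12C_0\log n$.

### A.1 Step 1. Expanding the bias

**Lemma A.1.** *Given $S$ and $\rho$, there is a polynomial $P$ of degree at most $J$, not depending on $m$, such that $P(0)=F(\rho)$ and*

$$\big|\mathbb E[F_m(\rho)\mid S]-P(1/m)\big|\le\eta^J.$$

*Proof.* Condition on $S$. Let $H=\Sigma+\rho I$ and $Z=H^{-1/2}(\Sigma_m-\Sigma)H^{-1/2}$, so that $I+Z\succ0$. The nonlinear term of each expression in (4) has the form $\operatorname{tr}[W(I+Z)^{-1}]$, where

$$W=H^{-1/2}b_mb_m^\top H^{-1/2}\quad\text{or}\quad W=\rho H^{-1/2}\Sigma_mH^{-1/2}.$$

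In both cases $W\succeq0$ and $\operatorname{tr}[W(I+Z)^{-1}]\le1$. Expand

$$(I+Z)^{-1}=\sum_{j<J}(-Z)^j+(-Z)^J(I+Z)^{-1}.$$

The last matrix lies between $\pm\|Z\|^J(I+Z)^{-1}$. Its contribution to (4) is therefore at most $\|Z\|^J$ in absolute value.

The remaining terms form a fixed polynomial of degree at most $J+1$ in the sample averages. Its value at the means of these averages is $F(\rho)$.

Consider the expectation of a product of $d\ge1$ sample averages, and group its terms by which draws coincide. A partition of the $d$ factors into $l$ blocks has coefficient

$$m(m-1)\cdots(m-l+1)/m^d.$$

This is a polynomial in $1/m$ of degree at most $d-1$. Its constant term is one if $l=d$ and zero otherwise. Summing over monomials gives $P$.

It remains to show $\mathbb E\|Z\|^J\le\eta^J$. For one draw, $z=H^{-1/2}\phi$ satisfies $\|z\|^2\le1/\rho$ and $\mathbb Ezz^\top\preceq I$. Matrix Bernstein applies with $B=V=1/(m\rho)$. Hence

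$$Y=\tfrac14m\rho\min(\|Z\|,\|Z\|^2)$$

satisfies $\mathbb P(Y\ge x)\le2ne^{-x}$. It follows that $(\mathbb EY^J)^{1/J}\le\log(2n)+J\le3\log n$. Since $\|Z\|\le\sqrt{4Y/(m\rho)}+4Y/(m\rho)$, we obtain

$$(\mathbb E\|Z\|^J)^{1/J}\le\sqrt{24/C_0}+24/C_0\le\eta.\qquad\square$$

### A.2 Step 2. Bounding the fluctuations

**Lemma A.2.** *Under the assumptions of Proposition 5.1, for every $\rho\ge\tau$,*

$$\mathbb E\Big|\sum_i\gamma_iF_{m_i}(\rho)-F(\rho)\Big|\le3(22\eta)^J.$$

*Proof.* Remove one draw from the sample averages, keeping the normalization $1/m$.

For $F_m^{\rm lab}$, the minimum decreases by at most $r^2/m$. Here $r$ is the residual on the removed draw of the fit to the other draws with ridge $m\rho\ge\log n$. Efron–Stein and $\mathsf T(\alpha)$ give

$$\mathbb E\operatorname{Var}(F_m^{\rm lab}\mid S)\le k^{1-\alpha}/m\le2k^{-\alpha}.$$

For $F_m^{\rm tr}$, no eigenvalue of $\Sigma_m$ increases, and their total decrease is at most $1/m$. The map $t\mapsto\rho t/(t+\rho)$ is 1-Lipschitz, so the conditional variance is at most $1/m\le2/k$.

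The $\gamma_i$ are the Lagrange weights for evaluation at zero from the nodes $1/m_i$. Thus $\sum_i\gamma_iP(1/m_i)=P(0)$, and in particular $\sum_i\gamma_i=1$. Since $\lfloor k/(2J)\rfloor\ge k/(4J)$,

$$\sum_i|\gamma_i|\le\sum_i\frac{(4J)^J}{i!\,(J-i)!}=\frac{(8J)^J}{J!}\le22^J. \tag{5}$$

By Lemma A.1, the expected error is at most $22^J(\eta^J+\sqrt2\,k^{-\alpha/2})$. Finally, $k^{-\alpha/2}\le\eta^J$ because $c_0\log(1/\eta)<1/2$. $\square$

### A.3 Step 3. From ridges to moments

For complex $|z|<1$, define

$$G(z)=\int\frac{1-v}{1-zv}\,d(\tilde\mu-\mu).$$

The integrand has modulus at most one, so (5) gives $|G|\le2\cdot22^J$. For $z\in[0,1)$, the integrand equals $\rho/(t+\rho)$ with $\rho=\tau/(1-z)\ge\tau$. Lemma A.2 therefore gives $\mathbb E|G(z)|\le3(22\eta)^J$ on $[0,1)$.

The map $z\mapsto G(z)$ is holomorphic with values in $L^1$, so $\log\mathbb E|G(z)|$ is subharmonic. Apply Beurling–Nevanlinna to

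$$u(z)=\frac{\log\mathbb E|G(z)|-\log(3\cdot22^J)}{J\log(1/\eta)}.$$

Since $\frac2\pi\arcsin\frac13>\frac15$,

$$\mathbb E|G(z)|\le3\cdot22^J\eta^{J/5}\qquad\text{for }|z|\le1/2. \tag{6}$$

Let $\bar G$ be the average of $|G|$ on the circle $|z|=1/2$, and let $M_j=\int v^j\,d(\tilde\mu-\mu)$. The $j$-th Taylor coefficient of $G$ is $M_j-M_{j+1}$. Cauchy's formula bounds its modulus by $2^j\bar G$, so

$$|M_j|\le2^j(|M_0|+\bar G).$$

Given $S$, the mass of $\mu_m$ is an average of $m$ independent variables in $[0,1]$, and its mean is the mass of $\mu$. Hence $\mathbb E|M_0|\le22^J\sqrt{2/k}$, which is at most the right side of (6).

Now let $p=\sum_{j\le J}p_jv^j$ with $\|p\|_\infty\le1$. Its coefficients in the basis $T_l(2v-1)$ have modulus at most two. The monomial coefficients of $T_l(2v-1)$ alternate in sign, so

$$\sum_j|p_j|2^j\le2\sum_{l\le J}T_l(5)\le3\cdot10^J.$$

Therefore $\Delta\le3\cdot10^J(|M_0|+\bar G)$, and

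$$\mathbb E\Delta\le18\,(220\,\eta^{1/5})^J\le18e^{-J}.\qquad\square$$

## B Proof of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Put $\kappa=\beta/(n\tau)\le1/C_0$. By (2), $A_j=\int g(v)^j\,d\mu^{\rm lab}$, where

$$g(v)=\frac{\kappa(1-v)}{v+\kappa(1-v)}\in[0,1].$$

Let $D=\lfloor J/2\rfloor$ and

$$p(v)=g(v)\left(1-\frac{T_D(1-2v)}{T_D\big(\frac{1+\kappa}{1-\kappa}\big)}\right).$$

The bracket vanishes at the pole of $g$, so $p$ is a polynomial of degree at most $D$. It satisfies $\|p\|_\infty\le2$. Also,

$$T_D\Big(\frac{1+\kappa}{1-\kappa}\Big)\ge\frac12\Big(\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\Big)^D\ge\frac12e^{2D\sqrt\kappa},$$

so $|p-g|\le2e^{-2D\sqrt\kappa}$ on $[0,1]$.

Define $\hat A_j(\beta)$ as $\int p(v)^j\,d\tilde\mu^{\rm lab}$, clipped to $[0,1]$. For $j=1,2$ and all $\beta\in[\beta_0,\beta_1]$,

$$|\hat A_j-A_j|\le4\Delta+6e^{-2D\sqrt{\kappa_0}},\qquad\kappa_0=\frac{\beta_0k}{C_0n\log n}.$$

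We have $J\ge2D\ge c_0\alpha\log k-2$ and $\kappa_0\le1$. By Proposition 5.1, the right side has expectation at most $C\exp(-c_0\alpha\sqrt{\kappa_0}\log k)$. The theorem follows from $\log k\ge\frac12\log n$. $\square$

For the next proof we use two classical facts (DeVore & Lorentz, 1993).

- **Jackson's theorem.** An even, $\pi$-periodic, $K$-Lipschitz function of $\theta$ is uniformly within $CK/J$ of a polynomial of degree at most $J$ in $\sin^2\theta$.
- **Markov's inequality.** If $\deg q\le J$, then $\|q'\|_\infty\le2J^2\|q\|_\infty$.

*Proof of Theorem 4.3.* Consider nonnegative decreasing vectors $\hat s$ with $\sum_i\hat s_i\le n$. Choose one whose measure $\hat\mu=n^{-1}\sum_i\hat s_i\delta_{\hat s_i/n}$ is closest to $\tilde\mu^{\rm tr}$ in the seminorm defining $\Delta$. The true spectrum is a candidate, so $\hat\mu$ is within $2\Delta$ of $\mu^{\rm tr}$.

Let $\Lambda=n\tau\ge1$, and let $\chi$ be 1-Lipschitz with $\chi(0)=0$. The function

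$$\Psi(\theta)=\cos^2\theta\;\chi(\sqrt\Lambda\,|\tan\theta|),$$

extended by continuity, is even, $\pi$-periodic and $3\sqrt\Lambda$-Lipschitz. It vanishes at zero. Apply Jackson's theorem and subtract the constant term. This gives a polynomial $q(v)=v\,p(v)$ of degree at most $J$ with

$$|\Psi(\theta)-q(\sin^2\theta)|\le C\sqrt\Lambda/J.$$

Markov's inequality gives $\|p\|_\infty\le\|q'\|_\infty\le CJ^2\sqrt\Lambda$.

For an eigenvalue $s=\Lambda\tan^2\theta$ we have $v(s/n)=\sin^2\theta$. Dividing the last display by $\cos^2\theta$ yields

$$\Big|\chi(\sqrt s)-\frac s\Lambda\,p\big(v(s/n)\big)\Big|\le\frac{C\sqrt\Lambda}J\Big(1+\frac s\Lambda\Big).$$

Average this over each spectrum, using that both sum to at most $n$:

$$\frac1n\Big|\sum_i\chi(\sqrt{\hat s_i})-\sum_i\chi(\sqrt{s_i})\Big|\le\frac{C\sqrt\Lambda}J+CJ^2\Delta.$$

By Kantorovich–Rubinstein duality, the supremum of the left side over $\chi$ is $n^{-1}\sum_i|\sqrt{\hat s_i}-\sqrt{s_i}|$. By Proposition 5.1, its expectation is at most $C\sqrt\Lambda/J\le C\sqrt{n/(k\log n)}$. $\square$

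## C Proof of Theorem 4.4

Draw $n$ training examples and $n$ test examples independently from $\mathcal D$, with feature matrices $\Phi$ and $\Phi_*$. Let $r\in\mathbb R^n$ be the test residuals of the trained fit, so that $\mathcal R_n=\mathbb E\|r\|^2/n$. Put

$$M=\Phi_*(\Phi^\top\Phi+\beta I)^{-1}\Phi_*^\top.$$

**Lemma C.1.** $\mathbb E\,r^\top Mr\le C_\beta n$.

*Proof.* Consider $n+2$ independent examples with kernel matrix $K$ and label vector $y$. Let $P=\beta(K+\beta I)^{-1}$ and $u=Py$. Then $0\preceq P\preceq I$ and $\|u\|^2\le n+2$.

Hold out a pair $B=\{i,j\}$ and train on the other $n$ examples. Let $r^B$ and $M^B$ be the resulting residual vector and $2\times2$ matrix. Block inversion gives

$$(P_{BB})^{-1}=I+M^B,\qquad r^B=(P_{BB})^{-1}u_B.$$

Since $\|M^B\|\le2/\beta$, the eigenvalues of $P_{BB}$ lie in $[\beta/(\beta+2),1]$. Inverting this $2\times2$ matrix gives

$$M^B_{ij}=-\frac{P_{ij}}{P_{ii}P_{jj}}+O_\beta(|P_{ij}|^3),\qquad r_i^B=\frac{u_i}{P_{ii}}+O_\beta(|P_{ij}|\,\|u_B\|).$$

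With $d_i=u_i/P_{ii}^2$, it follows that

$$r_i^BM_{ij}^Br_j^B=-d_iP_{ij}d_j+O_\beta\big(P_{ij}^2(u_i^2+u_j^2)\big).$$

Sum over $i\ne j$. The main terms total at most $\|d\|^2\le C_\beta n$ in absolute value. The error terms total $O_\beta(n)$, because $\sum_jP_{ij}^2\le1$. Exchangeability now gives $|\mathbb E\,r_1M_{12}r_2|\le C_\beta/n$.

The same identities give $\mathbb Er_1^2\le C_\beta$, and $M_{11}\le1/\beta$. Adding the diagonal and off-diagonal terms proves the lemma. $\square$

*Proof of Theorem 4.4.* For $h\in[0,1]$, let $S^h$ consist of all $2n$ examples, with the test features and labels multiplied by $\sqrt h$. Completing the square around the trained fit gives, for $h>0$,

$$\frac2h\big(A_1(\beta;S^h)-A_1(\beta;S^0)\big)=\frac1n\,r^\top(I+hM)^{-1}r. \tag{7}$$

Since $I-hM\preceq(I+hM)^{-1}\preceq I$, Lemma C.1 shows that (7) is within $C_\beta h$ of $\|r\|^2/n$ in $L^1$.

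*The tail condition.* We check that the random dataset $S^h$ satisfies $\mathsf T(\alpha/2)$ for large $n$. The probability that some index is drawn more than $\log(2n)$ times is at most $2n/\lceil\log(2n)\rceil!$. This decays faster than any power of $n$. The fourth power of a held-out residual is at most $16k^2$, so this event contributes $o(1)$.

Outside this event, condition on the drawn indices. A fit with ridge $\beta'\ge\log(2n)$ is then a fit with ridge one and weights in $[0,1]$ on independent examples. If the held-out index is new, the hypothesis on $\mathcal D$ applies directly. If it was drawn before, setting its weight to zero can only increase its absolute residual, and the hypothesis then applies. The fourth moment is thus at most $k^{1-\alpha}+o(1)\le k^{1-\alpha/2}$.

*The estimator.* Choose $h\in(0,1]$ with $C_\beta h\le\varepsilon/6$. Then choose $C_*$ so that Theorem 4.2 estimates each $A_1$ in (7) with expected error at most $h\varepsilon/24$. Use the same $k$ draws for both, and substitute the estimates into (7). The result $\hat{\mathcal R}$ satisfies

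$$\mathbb E\big|\hat{\mathcal R}-\|r\|^2/n\big|\le\varepsilon/3. \tag{8}$$

Define the *pattern* of the draws to be the record of which draws coincide and whether each is a training or a test index. The estimator depends only on the pattern and on at most $k$ independent examples. The pattern can be simulated, so $k$ examples from $\mathcal D$ suffice to compute it.

*Concentration.* Generate two independent patterns. Assign all their classes uniformly at random to distinct indices in the appropriate halves, which is possible when $2k\le n$. Each list of draws has the correct marginal law, so both resulting estimates satisfy (8). The lists use disjoint examples, so the two estimates are independent and identically distributed. Jensen's inequality gives $\mathbb E|\hat{\mathcal R}-\mathbb E\hat{\mathcal R}|\le2\varepsilon/3$. Finally, (8) gives $|\mathbb E\hat{\mathcal R}-\mathcal R_n|\le\varepsilon/3$. $\square$

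## D Proof of the Lower Bounds

When $n$ is known, sampling with replacement can be simulated from sampling without replacement. For fixed datasets it suffices to treat the latter.

### D.1 Two laws with matching moments

Let $R=\lceil\log n\rceil$ and $\mathcal N=\{0,1,4,\dots,R^2\}\cup\{2,3\}$. For $\ell\in\mathcal N$, define

$$\omega(\ell)=\frac{(R!)^2}{\prod_{\ell'\in\mathcal N\setminus\{\ell\}}(\ell-\ell')}.$$

**Lemma D.1.** *The weights $\omega$ annihilate polynomials of degree at most $R+1$. They satisfy $|\omega(0)|=1/6$ and $\sum_\ell(1+\ell)|\omega(\ell)|\le C$. For $x>0$,*

$$\sum_\ell\frac{\ell\,\omega(\ell)}{\ell+x}=\frac{(-1)^{R+1}}6\,\Pi(x),\qquad\Pi(x)=\prod_{\ell\in\mathcal N\setminus\{0\}}\frac\ell{\ell+x}. \tag{9}$$

*Proof.* Up to the factor $(R!)^2$, these are divided-difference weights on $R+3$ nodes. This gives the first claim, and the value at zero is immediate.

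For $1\le i\le R$,

$$\prod_{0\le l\le R,\ l\ne i}|i^2-l^2|=\tfrac12(R-i)!\,(R+i)!\ge\tfrac12(R!)^2.$$

Hence $|\omega(i^2)|\le2/|(i^2-2)(i^2-3)|$. For $\ell\in\{2,3\}$, the quantity $1/|\omega(\ell)|=\ell\prod_{l=1}^R|1-\ell/l^2|$ is bounded away from zero uniformly in $R$. The bound on the sum follows.

The numbers $\ell\omega(\ell)/(R!)^2$ are the divided-difference weights on the nonzero nodes. The divided difference of $1/(\ell+x)$ on those nodes is $(-1)^{R+1}/\prod_{\ell\ne0}(\ell+x)$, which proves (9). $\square$

Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $\omega$, normalized to be probability laws. Their common normalizing constant lies in $[1/6,C]$. They have a common mean $\bar\ell\le C$. One of them puts no mass on zero, so $\bar\ell\ge1$.

Set $x=\beta/a$ and $g_j(\ell)=(x/(\ell+x))^j$. Since $\sum_{\ell\ne0}1/\ell\le C$, we have $\Pi(x)\ge e^{-Cx}$. Also, $-\Pi'(x)\ge\Pi(x)/(1+x)$. By (9) and its derivative, the two numbers

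$$\frac{\mathbb E_{\nu_+}[\ell g_j(\ell)]-\mathbb E_{\nu_-}[\ell g_j(\ell)]}{\bar\ell},\qquad j=1,2, \tag{10}$$

have the same sign and are bounded away from zero uniformly in $n$.

### D.2 Proof of Theorem 4.5

**Construction.** Let $N=\lceil(n+n^{2/3})/(2\bar\ell)\rceil\le n$. Draw $\ell_1,\dots,\ell_N$ independently from one of the two laws. For each $i$, use two new inputs. Include $\ell_i$ copies of the first with label $1$, and $\ell_i$ copies of the second with label $-1$.

Call the resulting list the population. By Chebyshev's inequality, its size $n'$ lies in $[n,n+2n^{2/3}]$ with probability $1-o(1)$. On this event, let $S$ consist of $n$ uniformly chosen members in random order. Otherwise, let $S$ be any dataset of $n$ such labeled inputs.

**Bounded fits.** On these inputs, a ridge fit is a shared intercept plus a separately penalized term for each input. The intercept is zero if $b=0$. Given the intercept, each fitted value is a convex combination of the intercept and the label of that input. The optimal intercept is a weighted average of the labels, shrunk toward zero. All fitted values therefore lie in $[-1,1]$, for any nonnegative example weights.

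**The targets differ.** On the population, consider the vector with entries $\pm1/(a\ell_i+\beta)$, signed by the labels. Its entries sum to zero, so it equals $(\Theta+\beta I)^{-1}y$ for every $b$. Hence

$$\beta^jy^\top(\Theta+\beta I)^{-j}y=2\sum_i\ell_ig_j(\ell_i),\qquad j=1,2.$$

Deleting one example changes the minimum of the ridge objective by at most $4$, for every $\beta$. Passing from the population to $S$ thus changes $A_1$ by $o(1)$, uniformly in $\beta$. Since $A_2=A_1-\beta A_1'$ and $|A_1''|\le2/\beta^2$, it also changes $A_2(\beta)$ by $o(1)$. Chebyshev's inequality now gives

$$A_j(\beta)=\mathbb E_{\nu_\pm}[\ell g_j(\ell)]/\bar\ell+o_{\mathbb P}(1).$$

By (10), the two laws separate $A_1$, $A_2$ and $\mathcal{PA}$ by a positive constant.

For the spectrum, consider $\sum_is_i/(s_i+\beta)$. By interlacing, it changes by at most one when an example is deleted or the rank-one term $b\mathbf 1\mathbf 1^\top$ is removed. Therefore

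$$\frac1n\sum_i\frac{s_i}{s_i+\beta}=\frac{A_1(\beta)}x+o_{\mathbb P}(1).$$

The summand is a $\beta^{-1/2}$-Lipschitz function of $\sqrt{s_i}$. An accurate estimate of the spectrum would thus also distinguish the two laws.

**The subsamples are indistinguishable.** Retain each member of the population independently with probability $p=1/(150R)$. Given $\ell_i=\ell$, the two retained counts for index $i$ have generating function $(1+\xi)^\ell$, where

$$1+\xi=(1+p(z-1))(1+p(z'-1)).$$

The coefficients of $\xi$ have total absolute value at most $5p$. Expand $(1+\xi)^\ell=\sum_j\binom\ell j\xi^j$. By Lemma D.1, the terms with $j\le R$ have equal expectations under $\nu_+$ and $\nu_-$. The $\ell_1$ distance between the two laws of the counts is therefore at most

$$2\sum_{j>R}\frac{(5pR^2)^j}{j!}\le2\sum_{j>R}(5epR)^j\le10^{-R}\le n^{-2}. \tag{11}$$

Over all $N$ indices, the total variation distance is at most $1/n$.

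For large $n$ we have $k\le pn/2$, so at least $k$ members are retained with probability $1-o(1)$. Choosing $k$ of them in random order simulates a uniform subsample of the population, and hence of $S$. No test based on the subsample can identify the law with average success above $1/2+o(1)$. Taking $\varepsilon_0$ to be a third of the smallest separation proves part 1.

**Learning curves.** Let $b=0$, and let $\mathcal D$ be uniform on the population. A $\mathrm{Poisson}(pn')$ number of independent examples gives counts with generating function $e^{\ell p(z+z'-2)}$. The bound (11) applies unchanged, so $k$ examples again cannot distinguish the laws.

An input seen $t$ times in training has squared test error $(x/(x+t))^2$. For an input of multiplicity $\ell$, the count $t$ is within $o(1)$ of $\mathrm{Poisson}(\ell)$ in total variation. Hence

$$\mathcal R_n=\mathbb E_{\nu_\pm}[\ell g(\ell)]/\bar\ell+o_{\mathbb P}(1),\qquad g(\ell)=\mathbb E\Big(\frac x{x+\mathrm{Poisson}(\ell)}\Big)^2.$$

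Let $\Gamma$ have the gamma law with shape two and rate $x$. Then $g(\ell)=\mathbb Ee^{-\ell U}$ for $U=1-e^{-\Gamma}$. The density $f_U$ is positive and continuous on $(0,1)$.

The function $\Pi$ is the Laplace transform of a sum $X$ of independent exponential variables with rates in $\mathcal N\setminus\{0\}$. Inverting (9) gives $\sum_\ell\ell\omega(\ell)e^{-\ell u}=(-1)^{R+1}f_X(u)/6$. Consequently,

$$\Big|\sum_\ell\omega(\ell)\,\ell g(\ell)\Big|=\frac16\int_0^1f_U(u)f_X(u)\,du.$$

The summand of $X$ with rate one lies in $[1/4,1/2]$ with positive probability. The other summands total at most $1/4$ with probability bounded below uniformly in $R$, because their means are summable. The integral is therefore bounded away from zero. After decreasing $\varepsilon_0$ if necessary, this proves part 2. $\square$

### D.3 Proof of Proposition 4.6

Let $e_0,\dots,e_n$ be orthonormal. Let $S$ have all labels equal to one and features

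$$\phi_i=\sqrt{1-1/n}\,e_i+e_0/\sqrt n.$$

Obtain $S'$ by replacing $\phi_1$ with $e_0$. Write $\langle w,e_0\rangle=t\sqrt n$ and minimize over the other coordinates of $w$. As $n\to\infty$,

$$A_1(1;S)\to\min_t\Big[\frac{(1-t)^2}2+t^2\Big]=\frac13,\qquad A_1(1;S')\to\min_t\Big[\frac{(1-t)^2}2+2t^2\Big]=\frac25.$$

For large $n$, the two values differ by more than $2/40$. With probability at least $3/4$, the subsample misses index one and is identical for the two datasets. On one of them, the estimator therefore errs by at least $1/40$ with probability at least $3/8$. $\square$
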